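\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{The Exact Range of Weights for\\ Multi-label Contrastive Predictive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-label contrastive predictive coding (ML-CPC) scores $n$ positive and $N=n(m-1)$ negative samples jointly and gives each positive a weight $\alpha$. Song and Ermon proved that it is a lower bound on mutual information when $m/(N+1)\le\alpha\le1$. For every $n\ge7$, $m\ge2$ and $\alpha\in(0,m]$, we determine exactly how far the objective can exceed the mutual information. The worst case over all distributions and critics is an indicator critic, so the answer is a one-dimensional maximum of a binomial expectation. This gives a necessary and sufficient condition for ML-CPC to be a lower bound. The smallest valid weight is $(c_\star+o(1))\,m/N$, where $c_\star=0.50922\ldots$ is Krichevskiy's constant from universal prediction. For every $n\ge1$, including re-weighted CPC, we also show that the previous threshold can be multiplied by $(2N+3)/(3N+3)$.
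\end{abstract}

\section{Introduction}

Many methods for learning representations maximize a variational lower bound on mutual information (MI). A standard choice is contrastive predictive coding (CPC, or InfoNCE \cite{oord,poole}), in which a critic picks out one positive pair among $m$ candidates. Its value never exceeds $\log m$, however large the MI is.

Song and Ermon \cite{song} raised this ceiling with multi-label CPC (ML-CPC). They pool $n$ positives and $N=n(m-1)$ negatives in one denominator and down-weight the positives by a factor $\alpha$. The ceiling becomes $\log(m/\alpha)$, so one would like $\alpha$ to be small. Their main theorem guarantees a lower bound on MI down to $\alpha=m/(N+1)$. At that point the positives together count as one sample among $N+1$, which is where the exchangeability argument behind the theorem ends. To our knowledge, no smaller weight has since been proved valid.

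In this paper, we find the true limit. For all batch sizes $n\ge7$ and all weights, we compute the largest amount by which ML-CPC can overestimate a KL divergence or an MI (Theorem~\ref{thm:exact} and Corollary~\ref{cor:mi}). The valid weights form an interval whose left endpoint is, for large $N$, about $0.509$ times the previous one. The ceiling thus rises as much as it would with nearly twice as many negatives, and no smaller weight is valid.

A separate argument covers all $n\ge1$ and gives a factor close to $2/3$ (Theorem~\ref{thm:all}). The range in \cite{song} is therefore enlarged for every $n$ and $m$. For $n\le6$ we obtain upper and lower bounds on the threshold, but not its exact value.

\section{Re-weighted ML-CPC and Mutual Information}

Let $(x_i,y_i)$, $i\in[n]$, be independent draws from the joint distribution of $(X,Y)$. Independently of them and of each other, draw $\bar y_{j,k}$, $j\in[n]$, $k\in[m-1]$, from the marginal of $Y$. For a measurable critic $g>0$ and $\alpha\in(0,m]$, the objective of \cite{song} is
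\begin{equation}\label{eq:mlcpc}
J_\alpha(g)=\E\Bigg[\frac1n\sum_{i=1}^n\log\frac{nm\,g(x_i,y_i)}{\alpha\sum_{j}g(x_j,y_j)+\frac{m-\alpha}{m-1}\sum_{j,k}g(x_j,\bar y_{j,k})}\Bigg].
\end{equation}
The case $n=1$ is re-weighted CPC. All logarithms are natural.

\subsection{Weights down to $1/(N+1)$ are known to be valid}

As in \cite{song}, we first work with two general distributions $P$ and $Q$. For $n,N\ge1$, $a\in(0,1]$ and a measurable critic $r>0$, define
\begin{equation}\label{eq:J}
J_{n,N,a}(P,Q,r)=\E_{x_{1:n}\sim P^n,\;y_{1:N}\sim Q^N}\Bigg[\frac1n\sum_{i=1}^n\log\frac{r(x_i)}{\frac an\sum_{j}r(x_j)+\frac{1-a}N\sum_{k}r(y_k)}\Bigg].
\end{equation}
The weights in \eqref{eq:mlcpc} correspond to $N=n(m-1)$ and $a=\alpha/m$. By the AM--GM inequality the integrand is at most $\log(1/a)$, so the expectation is well defined, possibly as $-\infty$. The \emph{worst-case excess} is
\[
\Gamma_{n,N}(a)=\sup\big\{J_{n,N,a}(P,Q,r)-\KL(P\Vert Q)\big\},
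\]
where the supremum runs over all sample spaces, all $P,Q$ with finite divergence, and all $r$. Taking $P=Q$ and $r$ constant shows that $\Gamma_{n,N}(a)\ge0$. We call $a$ \emph{valid} if $\Gamma_{n,N}(a)=0$, that is, if \eqref{eq:J} is always a lower bound on $\KL(P\Vert Q)$. In this notation, Theorem~2 of \cite{song} says that every $a\in[\frac1{N+1},\frac1m]$ is valid when $N=n(m-1)$.

\subsection{Indicator critics rule out very small weights}

Write $K_q$ for a $\mathrm{Binomial}(N,q)$ variable.

\begin{example}\label{ex:ind}
On $\{0,1\}$, let $P$ be the point mass at $1$, let $Q(1)=q$, and set $r(1)=1$, $r(0)=\varepsilon$. Then $\KL(P\Vert Q)=-\log q$. As $\varepsilon\to0$, the objective tends to $-\E\log(a+(1-a)K_q/N)$.
\end{example}

Hence, for every $n$,
\begin{equation}\label{eq:Delta}
\Gamma_{n,N}(a)\ \ge\ \Delta_N(a):=\max_{0<q\le1}\Big\{\log q-\E\log\Big(a+(1-a)\frac{K_q}N\Big)\Big\}.
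\end{equation}
The expression in braces is continuous, vanishes at $q=1$, and tends to $-\infty$ as $q\to0$. It is nonincreasing in $a$, and for $q<1$ it tends to $+\infty$ as $a\to0$. So $\Delta_N$ vanishes exactly on an interval $[a_N,1]$, where
\[
a_N:=\min\Big\{a\in(0,1]:\ \E\log\Big(a+(1-a)\frac{K_q}N\Big)\ge\log q\ \text{ for all }q\in(0,1]\Big\}.
\]

\section{The Exact Range of Valid Weights}

\subsection{Indicator critics are the worst case}

Our main result is that no distributions and no critic overestimate by more than Example~\ref{ex:ind}.

\begin{theorem}\label{thm:exact}
For all integers $n\ge7$, $N\ge1$ and all $a\in(0,1]$,
\[
\Gamma_{n,N}(a)=\Delta_N(a).
\]
In particular, $J_{n,N,a}(P,Q,r)\le\KL(P\Vert Q)$ holds for all $P,Q,r$ if and only if $a\ge a_N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}, which uses Proposition~\ref{prop:key}.
\end{proof}

The proof fixes $P$ and maximizes the excess over $Q$ and $r$. If the maximizing critic took two different values on the support of $P$, the optimality conditions at its smallest and largest values would give two moment inequalities. Hardy's inequality shows that they cannot both hold.

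The next theorem needs no condition on the batch size.

\begin{theorem}\label{thm:all}
For all integers $n,N\ge1$, every $a\in\big[\frac{2N+3}{3(N+1)^2},1\big]$ is valid.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:all}, which uses Proposition~\ref{prop:ent}.
\end{proof}

In \eqref{eq:mlcpc}, several pairs share the same $x_j$, so they are not independent as they are in \eqref{eq:J}. Both theorems nevertheless carry over.

\begin{corollary}\label{cor:mi}
Let $m\ge2$, $N=n(m-1)$ and $\alpha\in(0,m]$.
\begin{enumerate}
\item If $n\ge7$, the supremum of $J_\alpha(g)-I(X;Y)$ over all critics and all joint distributions with finite MI equals $\Delta_N(\alpha/m)$. Thus $J_\alpha$ is a lower bound on MI if and only if $\alpha\ge ma_N$.
\item For every $n\ge1$, $J_\alpha$ is a lower bound on MI if $\alpha\ge\frac{2N+3}{3N+3}\cdot\frac m{N+1}$, and it is not one if $\alpha<ma_N$.
\end{enumerate}
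\end{corollary}
\begin{proof}
See Appendix~\ref{app:mi}.
\end{proof}

The first part is also useful below the threshold. For any $\alpha$, the shifted objective $J_\alpha(g)-\Delta_N(\alpha/m)$ is a lower bound on MI, and no smaller shift suffices.

\subsection{The threshold is about half the known one}

Let $\Pi_\lambda$ be a Poisson variable with mean $\lambda$, and define
\[
c_\star=\min\{c>0:\ \E\log(c+\Pi_\lambda)\ge\log\lambda\ \text{ for all }\lambda>0\}.
\]

\begin{proposition}\label{prop:asym}
We have $\frac12<c_\star\le1$ and $\lim_{N\to\infty}Na_N=c_\star$. Moreover, with $\lambda_0=4/(6c_\star-3)$,
\[
a_N\le\frac{c_\star}{N-\lambda_0}\qquad\text{for all }N>\lambda_0.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:asym}.
\end{proof}

The number $c_\star=0.50922\ldots$ appears in work of Krichevskiy \cite{krich} (see Section~\ref{sec:related}). We quote its decimal value, which none of our proofs uses. It gives $\lambda_0<73$, so for $n\ge7$ and $N>73$ the closed-form weight $\alpha=0.51\,m/(N-73)$ is valid. The highest ceiling of a valid ML-CPC objective is then $\log(1/a_N)=\log N+0.67\ldots+o(1)$, compared with $\log(N+1)$ in \cite{song}.

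\paragraph{Illustrative example}
The distillation experiments of \cite{song} use $n=64$ and $m=16384$, for which their theorem requires $\alpha\ge0.0156\ldots$. Many of their best results were obtained at $\alpha=0.01$, outside that range. Proposition~\ref{prop:asym} gives $ma_N<0.008$, so $J_{0.01}$ is a lower bound on MI for these $n$ and $m$.

\paragraph{A condition on the batch size is needed}
For $n=1$, the identity in Theorem~\ref{thm:exact} fails whenever $\Delta_N(a)>0$. Take $Q$ and $r$ from Example~\ref{ex:ind} with a maximizing $q<1$, and let $f(x)$ be the mean of the integrand of \eqref{eq:J} given $x_1=x$. Then $qe^{f(1)}=e^{\Delta_N(a)}-O(\varepsilon)$. When $x_1=0$, the denominator is at most $1$ and equals $\varepsilon$ with probability $(1-q)^N$, so $e^{f(0)}\ge\varepsilon^{1-(1-q)^N}$. The choice $P\propto e^fQ$ has excess $\log\E_Qe^f$, which is larger than $\Delta_N(a)$ for small $\varepsilon$.

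\section{Related Work}\label{sec:related}

\paragraph{Re-weighted contrastive bounds}
Poole et al.\ \cite{poole} proved the CPC bound by a symmetry argument and studied interpolated bounds with higher ceilings. The closest work to ours is \cite{song}, from which we take the objective, its formulation for general divergences, and the use of Jensen's inequality to reduce the number of positives. Lee and Shin \cite{lee} stated that re-weighted CPC and ML-CPC are lower bounds on a skew divergence, and hence on MI, for arbitrarily small weights. Ryu et al.\ \cite{ryu} found a flaw in that proof, and \eqref{eq:Delta} shows that the conclusion fails for $a<a_N$. They also remark that re-weighted CPC is not a lower bound for $a<1/(N+1)$. Theorem~\ref{thm:all} shows that it does remain one on an interval below that value.

\paragraph{Other estimators and statistical limits}
The bias of CPC can also be reduced by decomposing the MI \cite{sordoni}, by learning an auxiliary network \cite{guo}, or by using a plug-in estimate that need not be a lower bound \cite{ryu}. We leave the objective unchanged. McAllester and Stratos \cite{mcallester} showed that distribution-free, high-confidence lower bounds on $\KL(P\Vert Q)$ from $N$ samples of $Q$ are limited to $\log N$. Our bounds, like those of \cite{song}, hold in expectation, so a ceiling above $\log N$ does not conflict with their result.

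\paragraph{Add-constant estimators}
Krichevskiy \cite{krich} studied the estimator $(K_q+c)/(N+2c)$ of a Bernoulli parameter $q$ under KL loss and found that the asymptotically best constant is $0.50922\ldots$. At $q=\lambda/N$, the risk multiplied by $N$ tends to $c+\lambda(\log\lambda-\E\log(c+\Pi_\lambda))$. The best constant is the least $c$ for which this is largest as $\lambda\to0$, which is our $c_\star$. Our contribution is the reduction of the contrastive problem, over all distributions and critics, to a scalar problem of this kind.

\section{Conclusion}

For batches with at least seven positives, we determined the worst-case excess of ML-CPC at every weight, and with it the exact set of weights that give a lower bound on MI. For $n\le6$, the threshold lies between $a_N$ and $(2N+3)/(3(N+1)^2)$. It remains open whether Theorem~\ref{thm:exact} holds for $2\le n\le6$. Our results assume independently drawn negatives, as in \eqref{eq:mlcpc}, and do not cover implementations that share negatives across a batch.

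\begin{thebibliography}{99}
\bibitem{guo} Q.~Guo et al. Tight mutual information estimation with contrastive Fenchel--Legendre optimization. \emph{NeurIPS}, 2022.
\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.
\bibitem{krich} R.~E. Krichevskiy. Laplace's law of succession and universal encoding. \emph{IEEE Transactions on Information Theory}, 44(1):296--303, 1998.
\bibitem{lee} K.~Lee and J.~Shin. R\'enyiCL: Contrastive representation learning with skew R\'enyi divergence. \emph{NeurIPS}, 2022.
\bibitem{mcallester} D.~McAllester and K.~Stratos. Formal limitations on the measurement of mutual information. \emph{AISTATS}, 2020.
\bibitem{merhav} N.~Merhav and I.~Sason. An integral representation of the logarithmic function with applications in information theory. \emph{Entropy}, 22(1):51, 2020.
\bibitem{oord} A.~van den Oord, Y.~Li and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
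\bibitem{poole} B.~Poole, S.~Ozair, A.~van den Oord, A.~Alemi and G.~Tucker. On variational bounds of mutual information. \emph{ICML}, 2019.
\bibitem{ryu} J.~J. Ryu, P.~Yeddanapudi, X.~Xu and G.~W. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.
\bibitem{song} J.~Song and S.~Ermon. Multi-label contrastive predictive coding. \emph{NeurIPS}, 2020. arXiv:2007.09852.
\bibitem{sordoni} A.~Sordoni et al. Decomposed mutual information estimation for contrastive representation learning. \emph{ICML}, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminary lemmas and propositions}

We use two classical tools. The first is Chebyshev's association inequality \cite{hlp}: two nonincreasing functions of one real random variable have nonnegative covariance. The second is Frullani's formula
\begin{equation}\label{eq:frullani}
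\log\frac u{u'}=\int_0^\infty\big(e^{-su'}-e^{-su}\big)\frac{ds}s\qquad(u,u'>0),
\end{equation}
whose uses in information theory are discussed in \cite{merhav}. For integrable random variables $U,U'$ bounded below by a positive constant, it gives
\begin{equation}\label{eq:laplace}
\E e^{-sU}\le\E e^{-sU'}\ \text{ for all }s>0\quad\Longrightarrow\quad\E\log U\ge\E\log U'.
\end{equation}

\begin{lemma}\label{lem:red}
(i) Let $a<1$, and let the $n+N$ samples in \eqref{eq:J} have any joint law. If the objective is finite at $r$, it is the limit of its values at a sequence of finite-valued critics. The supremum defining $\Gamma_{n,N}(a)$ may be restricted to finite sample spaces.

(ii) $\Gamma_{n,N}(a)\le\Gamma_{n',N}(a)$ whenever $n'\le n$.

(iii) If $a$ is valid, so is every $a'\in[a,1]$.
\end{lemma}
\begin{proof}
(i) Let $\Omega\ge0$ be the largest value of $\log r$ on the $n+N$ samples minus $\frac1n\sum_i\log r(x_i)$. The negative of the integrand lies between $\Omega+\log\min\{\frac an,\frac{1-a}N\}$ and $\Omega$, so $\Omega$ is integrable. Obtain $\log r_j$ by rounding $\log r$ down to a multiple of $1/j$ and clipping to $[-j,j]$. Then $r_j\to r$ pointwise, and the corresponding variables satisfy $0\le\Omega_j\le\Omega+1$. Dominated convergence proves the first claim. For the second, push $P$ and $Q$ forward by a finite-valued critic. This preserves the objective and does not increase the divergence.

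(ii) The denominator in \eqref{eq:J} is the average, over all subsets of $n'$ positives, of the denominators formed from those subsets. The term $\frac1n\sum_i\log r(x_i)$ is the analogous average. Concavity of the logarithm gives $J_{n,N,a}\le J_{n',N,a}$.

(iii) The integrand is convex in $a$ and nonpositive at $a=1$.
\end{proof}

For the next two statements, let $\xi_1,\dots,\xi_n\ge0$ be i.i.d.\ and let $\zeta\ge1$ be independent of them, with all variables bounded. Put
\begin{equation}\label{eq:Z}
Z=\frac1{\zeta+\xi_1+\dots+\xi_n},\qquad Z_0=\frac1{\zeta+\xi_2+\dots+\xi_n},
\end{equation}
so that $0<Z\le Z_0\le1$.

\begin{lemma}\label{lem:hardy}
For $n\ge3$ and $\theta>0$,
\[
\text{(a)}\quad\E[Z_0Z]\le\frac n{n-2}\,\E Z^2,\qquad\qquad
\text{(b)}\quad(\E Z_0)^n\le\frac{(\E Z+\theta\,\E Z^2)^{n-1}}{(n-2)\theta}.
\]
\end{lemma}
\begin{proof}
Let $\omega(s)=\E e^{-s\zeta}$, $\mu(s)=\E e^{-s\xi_1}$ and $\bar\mu(s)=\frac1s\int_0^s\mu$. Writing $1/u=\int_0^\infty e^{-su}ds$ gives
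\[
\E Z=\int\omega\mu^n,\qquad \E Z_0=\int\omega\mu^{n-1},\qquad \E Z^2=\int s\omega\mu^n,\qquad \E[Z_0Z]=\int s\omega\mu^{n-1}\bar\mu,
\]
with all integrals over $s\in(0,\infty)$.

(a) We follow the usual proof of Hardy's inequality \cite{hlp}. We have
\[
(s^2\bar\mu^n)'=ns\bar\mu^{n-1}\mu-(n-2)s\bar\mu^n.
\]
Since $\bar\mu\le1$ and $\omega\le e^{-s}$, integration by parts gives $\int\omega\,(s^2\bar\mu^n)'=-\int\omega's^2\bar\mu^n\ge0$. Let $\|\cdot\|$ be the $L^n$ norm for the finite measure $s\omega(s)\,ds$. By H\"older's inequality,
\[
(n-2)\|\bar\mu\|^n\le n\int s\omega\bar\mu^{n-1}\mu\le n\|\bar\mu\|^{n-1}\|\mu\|.
\]
Hence $\E[Z_0Z]\le\|\mu\|^{n-1}\|\bar\mu\|\le\frac n{n-2}\|\mu\|^n=\frac n{n-2}\E Z^2$.

(b) Using $\omega\le1$ and then H\"older's inequality,
\[
\E Z_0\le\int(\omega\mu^n)^{1-1/n}\le\Big(\int(1+\theta s)\omega\mu^n\Big)^{1-1/n}\Big(\int(1+\theta s)^{-(n-1)}\Big)^{1/n}.
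\]
The last integral equals $1/((n-2)\theta)$.
\end{proof}

Define the increasing function $\chi(y)=\log(1+y)-\frac y{1+y}$ for $y\ge0$.

\begin{proposition}\label{prop:key}
Let $n=7$, $0<c\le\frac34$ and $\beta=\E Z_0$. The following inequalities cannot both hold:
\begin{align}
\E\chi(Z/c)&\le\beta\,\E\log(1+Z/c),\label{eq:I}\\
\E[Z_0Z]&\ge7\beta\,\E Z.\label{eq:II}
\end{align}
\end{proposition}
\begin{proof}
Suppose that both hold. Combining \eqref{eq:II} with $Z_0\le1$ and with Lemma~\ref{lem:hardy}(a) gives
\begin{equation}\label{eq:five}
\beta\le\tfrac17,\qquad\E Z^2\ge5\beta\,\E Z.
\end{equation}
The ratio $\chi(y)/y^2=\int_0^1\theta(1+\theta y)^{-2}d\theta$ is decreasing and $Z\le1$, so $\chi(Z/c)\ge\chi(1/c)Z^2$. With $\Lambda=\log(1+Z/c)$, inequality \eqref{eq:I} yields
\begin{equation}\label{eq:second}
\chi(1/c)\,\E Z^2\le\beta\,\E\Lambda.
\end{equation}

\emph{Case $\frac14\le c\le\frac34$.} Since $\Lambda\le Z/c$, \eqref{eq:five} and \eqref{eq:second} give $c\chi(1/c)\le\frac15$. The function $c\chi(1/c)$ has second derivative $(c-1)/(c(1+c)^3)$, so it is concave on this interval. Its values at the endpoints are
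\[
\tfrac14\big(\log5-\tfrac45\big)>0.202,\qquad\tfrac34\big(\log\tfrac73-\tfrac47\big)>0.206.
\]
It therefore exceeds $\frac15$ on the whole interval, a contradiction.

\emph{Case $c<\frac14$.} We have $\chi(Z/c)=\Lambda-1+e^{-\Lambda}\ge\Lambda^2/(2+\Lambda)$, where the inequality is equivalent to $\tanh(\Lambda/2)\le\Lambda/2$. The lower bound is convex in $\Lambda$. By Jensen's inequality and \eqref{eq:I}, $\E\Lambda/(2+\E\Lambda)\le\beta$, so
\[
\E\Lambda\le\frac{2\beta}{1-\beta}\le\frac73\beta.
\]
Since $\chi(1/c)\ge\chi(4)>\frac45$, \eqref{eq:second} gives $\E Z^2\le3\beta^2$. Then \eqref{eq:five} gives $\E Z\le\frac35\beta$. Lemma~\ref{lem:hardy}(b) with $\theta=1/(25\beta)$ now gives
\[
\beta^7\le5\beta\,(0.72\,\beta)^6<0.7\,\beta^7,
\]
again a contradiction.
\end{proof}

\begin{proposition}\label{prop:ent}
Let $P\ll Q$ be distributions on a finite set, with $\rho=dP/dQ$, and let $M\ge2$. Draw $x_1\sim P$ and $x_2,\dots,x_M\sim Q$ independently, and put $S=\sum_i\rho(x_i)$. Then
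\[
\E\log\frac SM\ \ge\ \frac12\Big(\E\frac{\rho(x_1)}S-\frac1M\Big).
\]
\end{proposition}
\begin{proof}
Let $\phi(s)=\E_Qe^{-s\rho}$, so that $\E e^{-sS}=-\phi'\phi^{M-1}$. The map $s\mapsto1-\phi(s)$ increases from $0$ to $y_*=Q(\rho>0)$. Let $s(y)$ be its inverse, and set $v(y)=-\phi'(s(y))$. On $[y_*,1]$, set $v(y)=0$ and $1/s(y)=0$.

On $[0,y_*)$, the derivative $v'=\phi''/\phi'$ is negative. It is also nondecreasing, because $-\phi'(s)=\E_Pe^{-s\rho}$ is log-convex. Since $v(y)\to0$ as $y\to y_*$, the function $v$ is convex on $[0,1]$, with $v(0)=1$ and $v(1)=0$. We can therefore write
\[
v(y)=1-y-y\,h(y),
\]
where $h$ is nonnegative, nonincreasing and bounded.

Put $\sigma(y)=-\log(1-y)$. By \eqref{eq:frullani},
\begin{equation}\label{eq:entrep}
\E\log\frac SM=\int_0^\infty\big(e^{-Ms}+\phi'\phi^{M-1}\big)\frac{ds}s=\int_0^1(1-y)^{M-1}\Big(\frac1{\sigma(y)}-\frac1{s(y)}\Big)dy.
\end{equation}
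To justify the second equality, restrict to $s\ge\varepsilon$, and substitute $y=1-e^{-s}$ in the first term and $y=1-\phi(s)$ in the second. The ratio of the two lower limits tends to $1$ and $1/\sigma(y)\le1/y$, so their mismatch contributes nothing as $\varepsilon\to0$.

For $y<y_*$ we have $s(y)=\int_0^ydz/v(z)$ and $\sigma(y)=\int_0^ydz/(1-z)$. The Cauchy--Schwarz inequality gives
\[
\frac1{s(y)}\le\frac1{\sigma(y)^2}\int_0^y\frac{v(z)}{(1-z)^2}\,dz=\frac1{\sigma(y)}-\frac1{\sigma(y)^2}\int_0^y\frac{z\,h(z)}{(1-z)^2}\,dz.
\]
This also holds for $y\ge y_*$, since $v\ge0$. Now $h(z)\ge h(y)$ for $z\le y$, and $\int_0^yz(1-z)^{-2}dz=e^{\sigma}-1-\sigma\ge\sigma^2/2$. Hence \eqref{eq:entrep} gives
\begin{equation}\label{eq:entlow}
\E\log\frac SM\ge\frac12\int_0^1(1-y)^{M-1}h(y)\,dy.
\end{equation}

On the other hand, $\E[\rho(x_2)/S]=\int_0^\infty(\phi')^2\phi^{M-2}ds=\int_0^1v(y)(1-y)^{M-2}dy$. Since $\E[\rho(x_1)/S]=1-(M-1)\E[\rho(x_2)/S]$, we get
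\begin{equation}\label{eq:entup}
\E\frac{\rho(x_1)}S-\frac1M=(M-1)\int_0^1y(1-y)^{M-2}h(y)\,dy.
\end{equation}
Twice the right side of \eqref{eq:entlow}, minus \eqref{eq:entup}, equals $\int_0^1(1-y)^{M-2}(1-My)h(y)\,dy$. The factor multiplying $h$ integrates to zero, so we may replace $h(y)$ by $h(y)-h(1/M)$. The integrand is then nonnegative.
\end{proof}

\subsection{Proof for all batch sizes (Theorem~\ref{thm:all})}\label{app:all}

Put $M=N+1$. By Lemma~\ref{lem:red}, it suffices to treat $n=1$, $a=(2M+1)/(3M^2)$, and $P\ll Q$ on a finite set. Use the notation of Proposition~\ref{prop:ent}, with $x_2,\dots,x_M$ as the negatives. Define two probability vectors and their centered versions by
\[
b_i=\frac{\rho(x_i)}S,\qquad w_i=\frac{r(x_i)}{\sum_jr(x_j)},\qquad\tilde b_i=b_i-\frac1M,\qquad\tilde w_i=w_i-\frac1M.
\]
For our choice of $a$ we have $aw_1+\frac{1-a}{M-1}(1-w_1)=\frac1M(1-\tilde w_1/3)$. Also $\KL(P\Vert Q)=\E\log(b_1S)$. Therefore
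\[
J_{1,N,a}-\KL(P\Vert Q)=\E\Big[\log\frac{w_1}{b_1}-\log\Big(1-\frac{\tilde w_1}3\Big)\Big]-\E\log\frac SM.
\]

The tuple $x_{1:M}$ has density $\rho(x_1)$ with respect to $Q^M$. If $\psi_i=\psi(b_i,w_i)$, then by symmetry both $\E\psi_1$ and $\E\sum_ib_i\psi_i$ equal $\E_{Q^M}[\frac1M\sum_i\rho(x_i)\psi_i]$, where terms with $\rho(x_i)=0$ are omitted. Thus $\E b_1-\frac1M=\E\|\tilde b\|_2^2$, and
\begin{equation}\label{eq:sym}
J_{1,N,a}-\KL(P\Vert Q)=\E\Big[-\KL(b\Vert w)-\sum_ib_i\log\Big(1-\frac{\tilde w_i}3\Big)\Big]-\E\log\frac SM.
\end{equation}

Pinsker's inequality gives $\KL(b\Vert w)\ge\frac12\|b-w\|_1^2\ge\|b-w\|_2^2$, where the second step uses $\sum_i(b_i-w_i)=0$. We also have $-\log(1-z)\le z+\frac34z^2$ for $z\le\frac13$, and $\sum_ib_i\tilde w_i=\langle\tilde b,\tilde w\rangle$. The bracket in \eqref{eq:sym} is therefore at most
\[
-\|\tilde b-\tilde w\|_2^2+\tfrac13\langle\tilde b,\tilde w\rangle+\tfrac1{12}\|\tilde w\|_2^2
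=\tfrac{16}{33}\|\tilde b\|_2^2-\tfrac{11}{12}\big\|\tilde w-\tfrac{14}{11}\tilde b\big\|_2^2\le\tfrac12\|\tilde b\|_2^2.
\]
So \eqref{eq:sym} is at most $\frac12(\E b_1-\frac1M)-\E\log\frac SM$, which is nonpositive by Proposition~\ref{prop:ent}. \qed

\subsection{Proof for the exact excess (Theorem~\ref{thm:exact})}\label{app:exact}

By \eqref{eq:Delta}, we only need to show $\Gamma_{n,N}(a)\le\Delta_N(a)$. For $a<1$, write $a=c/(N+c)$. The left endpoint in Theorem~\ref{thm:all} corresponds to $c=\frac{2N+3}{3N+4}<\frac34$, so that theorem settles the cases $c>\frac34$ and $a=1$. Assume now that $c\le\frac34$. By Lemma~\ref{lem:red}, we may take $n=7$ and a finite sample space.

\paragraph{Step 1: an extremal problem.}
Label the points in the support of $P$ by $1,\dots,d$. Let their masses under $P$ and $Q$ be $p_j$ and $q_j$, and let their critic values be $t_j$. Lowering the critic to zero on the remaining points can only increase the objective. Merge those points into a label $0$ with mass $q_0\ge0$ and value $t_0=0$. We keep this label even if $q_0=0$.

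Let $T_1,\dots,T_n$ be the critic values of the positives and $R_1,\dots,R_N$ those of the negatives. The excess is then at most $\log(N+c)-F$, where
\[
F=\sum_{j=1}^dp_j\log\frac{p_j}{q_jt_j}+\E\log U,\qquad U=\frac cn\sum_{i=1}^nT_i+\sum_{k=1}^NR_k.
\]
Keep $p$ fixed. Minimize $F$ over all probability vectors $(q_0,\dots,q_d)$ and all $t_1,\dots,t_d$ in a compact subinterval of $(0,\infty)$ containing the original values. A minimizer exists by lower semicontinuity, and it has $q_j>0$ for $j\ge1$. From now on we work at this minimizer.

If $t_1=\dots=t_d$, then $U=t_1(c+K_q)$ with $q=1-q_0$. The log-sum inequality gives $F\ge-\log q+\E\log(c+K_q)$, so $\log(N+c)-F\le\Delta_N(a)$, as required. It remains to rule out
\[
t_-:=\min_{j\ge1}t_j\ <\ t_+:=\max_{j\ge1}t_j.
\]

\paragraph{Step 2: optimality conditions.}
Let $V=U-R_N$ and $W=U-cT_1/n$. Both are bounded away from zero. Viewing $\E\log U$ as a polynomial in $(q_0,\dots,q_d)$, we have
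\[
\partial_{q_0}F=N\,\E\log V,\qquad\partial_{q_j}F=-\frac{p_j}{q_j}+N\,\E\log(V+t_j)\quad(j\ge1).
\]
Mass can be moved from any label $j\ge1$ to any other label. So the derivatives with $j\ge1$ share a common value, and $\partial_{q_0}F$ exceeds that value by some $\kappa\ge0$. This means that
\[
\frac{p_j}{q_j}=H(t_j)\quad(j\ge1),\qquad\text{where }H(t)=\kappa+N\,\E\log(1+t/V).
\]
With the laws of $V$ and $W$ held fixed, define for $t>0$
\[
u_t=\frac1{W+ct/n},\qquad A(t)=c\,\E u_t,\qquad B(t)=\frac1t-\frac{H'(t)}{H(t)}.
\]
Differentiating $F$ in $t_j$ gives
\[
\partial_{t_j}F=-\frac{p_j}{t_j}+p_jA(t_j)+q_jH'(t_j)=p_j\big(A(t_j)-B(t_j)\big).
\]
A coordinate equal to $t_-$ can be increased, and one equal to $t_+$ can be decreased. Hence
\begin{equation}\label{eq:kkt}
A(t_-)\ge B(t_-),\qquad A(t_+)\le B(t_+).
\end{equation}

Write $u_\pm=u_{t_\pm}$, and set $Z=ct_-/U$ and $Z_0=ct_-u_-$. These have the form \eqref{eq:Z}, with
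\[
\xi_i=\frac{T_i-t_-}{nt_-},\qquad\zeta=1+\frac1{ct_-}\sum_kR_k.
\]
Moreover $\beta=\E Z_0=t_-A(t_-)$. We now derive both \eqref{eq:I} and \eqref{eq:II} from \eqref{eq:kkt}.

\paragraph{Step 3: inequality \eqref{eq:I}.}
By \eqref{eq:frullani}, the ratio $\E[t/(V+t)]\big/\E\log(1+t/V)$ is the mean of the decreasing function $s\mapsto st/(e^{st}-1)$ under the probability measure proportional to
\[
(1-e^{-st})\,\E e^{-sV}\,\frac{ds}s.
\]
Replacing $V$ by $U=V+R_N$ multiplies this density by the nonincreasing function $\E e^{-sR_N}$. By Chebyshev's inequality, this cannot decrease the mean. Since $\kappa\ge0$, it follows that
\[
tB(t)\ge1-\frac{\E[t/(V+t)]}{\E\log(1+t/V)}\ge1-\frac{\E[t/(U+t)]}{\E\log(1+t/U)}=\frac{\E\chi(t/U)}{\E\log(1+t/U)}.
\]
Take $t=t_-$. We have $t_-/U=Z/c$, and $\beta\ge t_-B(t_-)$ by \eqref{eq:kkt}. This proves \eqref{eq:I}.

\paragraph{Step 4: inequality \eqref{eq:II}.}
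The function
\[
G(t)=\frac{H(t)}t=\frac\kappa t+N\,\E\int_V^\infty\frac{dv}{v(v+t)}
\]
is a positive mixture of the functions $1/(v+t)$ with $v\ge0$. The Cauchy--Schwarz inequality therefore gives $GG''\ge2(G')^2$. Since $B=-G'/G>0$, we get $(1/B)'=GG''/(G')^2-1\ge1$. Together with \eqref{eq:kkt}, this yields
\[
t_+-t_-\le\frac1{B(t_+)}-\frac1{B(t_-)}\le\frac1{A(t_+)}-\frac1{A(t_-)}=(t_+-t_-)\,\frac{\E[u_-u_+]}{n\,\E u_-\,\E u_+}.
\]
Thus $\E[u_-u_+]\ge n\,\E u_-\,\E u_+$.

For $t\le t_+$, both $u_-$ and $u_t/u_+$ are nonincreasing functions of $W$. Chebyshev's inequality, applied under the law of $W$ re-weighted by $u_+$, gives
\[
\E[u_-u_t]\ge\frac{\E[u_-u_+]}{\E u_+}\,\E u_t\ge n\,\E u_-\,\E u_t.
\]
Now average over $t=T_1$, which is independent of $W$ and satisfies $u_{T_1}=1/U$. Multiplying by $(ct_-)^2$ gives \eqref{eq:II}.

Steps 3 and 4 contradict Proposition~\ref{prop:key}. Hence $t_-=t_+$, and the theorem follows from Step~1. \qed

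\subsection{Proof for mutual information (Corollary~\ref{cor:mi})}\label{app:mi}

Let $a=\alpha/m$. By Theorems~\ref{thm:exact} and~\ref{thm:all}, it suffices to show that the supremum of $J_\alpha(g)-I(X;Y)$ lies between $\Delta_N(a)$ and $\Gamma_{n,N}(a)$.

For the upper bound, the case $a=1$ is immediate because then $J_\alpha\le0$. Let $a<1$ and $I(X;Y)<\infty$. The joint law has a density with respect to the product of the marginals, which defines conditional laws $P_{Y|x}$. By Lemma~\ref{lem:red}(i), we may assume that $g$ is finite-valued. Condition on $x_1,\dots,x_n$, and define on pairs $(i,y)$
\[
P=\frac1n\sum_i\delta_i\otimes P_{Y|x_i},\qquad Q=\frac1n\sum_i\delta_i\otimes P_Y,\qquad r(i,y)=g(x_i,y).
\]
The conditional mean of $\frac1n\sum_i\log g(x_i,y_i)$ is $\E_P\log r$. The denominator of \eqref{eq:mlcpc}, divided by $nm$, has conditional Laplace transform
\[
\prod_{i=1}^n\E_{P_{Y|x_i}}e^{-sa\,r(i,\cdot)/n}\;\prod_{j=1}^n\Big(\E_{P_Y}e^{-s(1-a)r(j,\cdot)/N}\Big)^{m-1}
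\le\Big(\E_Pe^{-sar/n}\Big)^n\Big(\E_Qe^{-s(1-a)r/N}\Big)^N,
\]
where we applied AM--GM to each product. The right side is the Laplace transform of the denominator in \eqref{eq:J}. By \eqref{eq:laplace}, the conditional objective is at most
\[
J_{n,N,a}(P,Q,r)\le\frac1n\sum_i\KL(P_{Y|x_i}\Vert P_Y)+\Gamma_{n,N}(a).
\]
Averaging over $x_{1:n}$ gives $J_\alpha(g)\le I(X;Y)+\Gamma_{n,N}(a)$.

For the lower bound, let $X$ be uniform on $\mathbb R/\mathbb Z$, and let $Y$ given $X$ be uniform on the arc $[X,X+q]$. Then $I(X;Y)=-\log q$. Let $g(x,y)=1$ if $y\in[x,x+q]$ and $g(x,y)=\varepsilon$ otherwise. Every positive has score $1$, and the number of negatives with score $1$ is $\mathrm{Binomial}(N,q)$. Letting $\varepsilon\to0$ and maximizing over $q$ gives $\Delta_N(a)$. \qed

\subsection{Proof for the size of the threshold (Proposition~\ref{prop:asym})}\label{app:asym}

For $c>0$, define
\[
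D_{N,c}(q)=\E\log\frac{c+K_q}{c+N}-\log q,\qquad D_c(\lambda)=\E\log(c+\Pi_\lambda)-\log\lambda.
\]
Both are continuous and nondecreasing in $c$. We have $a_N\le c/(N+c)$ if and only if $D_{N,c}\ge0$ on $(0,1]$. Put $\eta_c(0)=1$ and $\eta_c(k)=1-k\log\frac{k+c}{k-1+c}$ for $k\ge1$. Differentiating the binomial and Poisson probabilities gives
\begin{equation}\label{eq:deriv}
qD_{N,c}'(q)=-\E\eta_c(K_q),\qquad\lambda D_c'(\lambda)=-\E\eta_c(\Pi_\lambda).
\end{equation}

\paragraph{Bounds on $c_\star$.}
Jensen's inequality gives $\E\log(1+\Pi_\lambda)\ge-\log\E\frac1{1+\Pi_\lambda}\ge\log\lambda$, so $c_\star\le1$. Next, $\eta_{1/2}(k)<0$ for every $k\ge1$, by strict convexity of $1/x$. Hence
\[
\E\eta_{1/2}(\Pi_\lambda)\le e^{-\lambda}\big(1+\lambda\eta_{1/2}(1)\big)<0
\]
for large $\lambda$, and $D_{1/2}$ is eventually strictly increasing. Since $D_{1/2}(\lambda)\le\log(1+\frac1{2\lambda})\to0$, it is eventually negative. Thus $c_\star>\frac12$.

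\paragraph{Upper bound on $a_N$.}
Let $\delta=c_\star-\frac12$, so that $\lambda_0=2/(3\delta)$. Fix $N>\lambda_0$ and put $c=c_\star N/(N-\lambda_0)$. We show that $D_{N,c}\ge0$, which gives $a_N\le c/N=c_\star/(N-\lambda_0)$.

First let $q\ge\lambda_0/N$. For $x\ge1$, expanding in powers of $1/x$ shows that $\log\frac{x+1/2}{x-1/2}\le\frac1x+\frac1{x(12x^2-3)}$. Taking $x=k+\delta$ gives, for $k\ge1$,
\[
\eta_{c_\star}(k)\ge\frac\delta{k+1}-\frac1{12k^2-3}\ge\frac\delta{k+1}-\frac2{3(k+1)(k+2)}.
\]
The final bound also holds for $k=0$. Furthermore,
\[
\E\frac1{(K_q+1)(K_q+2)}=\frac{\Pr(\mathrm{Bin}(N+2,q)\ge2)}{(N+1)(N+2)q^2}\le\frac{\Pr(\mathrm{Bin}(N+1,q)\ge1)}{N(N+1)q^2}=\frac1{Nq}\,\E\frac1{K_q+1}.
\]
So $\E\eta_{c_\star}(K_q)\ge0$ whenever $Nq\ge\lambda_0$. By \eqref{eq:deriv}, $D_{N,c}(q)\ge D_{N,c_\star}(q)\ge D_{N,c_\star}(1)=0$.

Now let $q\le\lambda_0/N$, so that $c\ge c_\star+cq$. With $\lambda=q(N+c)$, and using $s\ge1-e^{-s}$,
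\[
\E e^{-s(c+K_q)}\le e^{-cs-Nq(1-e^{-s})}\le e^{-c_\star s-\lambda(1-e^{-s})}=\E e^{-s(c_\star+\Pi_\lambda)}.
\]
By \eqref{eq:laplace} and the definition of $c_\star$, we get $\E\log(c+K_q)\ge\log\lambda$. This is $D_{N,c}(q)\ge0$.

\paragraph{Lower bound on $a_N$.}
For $0<c<c_\star$, choose $\lambda$ with $D_c(\lambda)<0$. The variables $K_{\lambda/N}$ converge in law to $\Pi_\lambda$ and have constant mean, so $\log(c+K_{\lambda/N})$ is uniformly integrable and $D_{N,c}(\lambda/N)\to D_c(\lambda)$. Hence $a_N>c/(N+c)$ for all large $N$. Together with the upper bound, this proves $Na_N\to c_\star$. \qed

\end{document}
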